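# Fractal Dimension, Memory and Generalization of Stochastic Optimization Algorithms at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimizer with constant step-size is a random iterated function system. Camuto et al. bounded its generalization error by roughly $\sqrt{(D\log^2 n+\log M)/n}$, where $D$ is the Hausdorff dimension of the invariant measure. Their result holds beyond an unspecified sample size, and the dependence constant $M$ cannot be evaluated. We prove a bound in the same dimension $D$ that holds at finite $n$, contains no dependence or stability constant, and assumes no regularity of the measure. For bounded losses and fixed confidence, it reads
$$\frac1{\sqrt n}+\frac{T\sqrt{b\chi D}}{n}$$
up to a doubly logarithmic factor. Here $b$ is the batch-size, $T$ is the time the algorithm needs to forget its initialization, and $\chi$ is its strongest rate of contraction. Up to logarithms, SGD on a quadratic attains this bound when its memory is at most about one epoch. For longer memories, we construct systems whose error is constant while the bound is of logarithmic size.

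## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from an unknown law $\pi$, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss. A learner wants a small population risk but sees only the empirical risk:
$$\mathcal R(w)=\mathbb E_{z\sim\pi}\ell(w,z),\qquad \hat{\mathcal R}(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
We study the generalization error $\mathcal G(w)=|\hat{\mathcal R}(w)-\mathcal R(w)|$ of mini-batch recursions
$$w_k=h_{U_k}(w_{k-1}):=h(w_{k-1};z_{\Omega_k},\xi_k),\qquad U_k=(\Omega_k,\xi_k).\tag{1}$$
Here $\Omega_k$ is a batch of $b$ indices and $\xi_k$ is an optional random seed. SGD and its preconditioned, momentum and Newton variants have this form.

Given $S$, recursion (1) is an iterated function system (IFS), and its invariant measure $\mu_S$ is often fractal. Let $D$ be the upper Hausdorff dimension of $\mu_S$. Camuto et al. [1, Theorem 1] state that $W\sim\mu_S$ satisfies
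$$\mathcal G(W)\le 8\nu\sqrt{\frac{D\log^2(nL^2)+\log(13M/\zeta)}{n}}\tag{2}$$
with probability $1-2\zeta$, once $n$ is large enough. They assume that local dimensions exist, that $D$ does not decay too fast with $n$, and that a constant $M$ controls the dependence between the data and the geometry of $\mu_S$. Neither $M$ nor the required sample size is quantified.

Analogous dependence terms occur in the fractal bounds of [2, 3] and in the recent attractor bound of [4]. Several works avoid them by changing the object or the hypothesis:

- Sefidgaran et al. [5] use the dimension of the output law averaged over all datasets.
- Sachs et al. [6] use a finite-scale dimension of the outputs on all $2^n$ recombinations of $S$ with a ghost sample.
- Tuci et al. [7] assume a stability property of the trajectory.

The closest result is that of Park et al. [8, Corollary 2.1]. For uniformly contracting SGD with $b=1$, they obtain the finite-sample rate $n^{-1/2}+T/n$, where $T$ is the forgetting time. They express their bounds through a Hausdorff dimension only for well-separated self-similar systems, where the dimension is determined by $n$ and the contraction ratio. To our knowledge, no earlier finite-sample bound without a dependence or stability term uses the actual dimension of $\mu_S$ for a system with overlaps.

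We make the following contributions.

- **A finite-sample bound in $D$** (Theorem 1, Corollary 1). It needs neither $M$ nor the two conditions on dimensions in [1]. It multiplies the term $bT/n$ of the approach in [8] by $\sqrt{\chi D/b}$. For regularized SGD with step-size $\eta$, this extends the informative range from $\eta\gg b/n$ to $\eta\gg bD/n^2$.
- **A stronger form of (2)** (Corollary 2). For a fixed contracting update rule and large $n$, both $D$ and $M$ can be deleted from (2). The dimension therefore matters only at finite $n$, or when the algorithm varies with $n$.
- **Lower bounds** (Theorem 2). They show that $T$ and $\chi$ cannot be omitted. They also show that the dependence on all parameters, including the confidence level, is sharp up to logarithms for memories up to about one epoch.

**Notation.** $B(w,r)$ is the closed Euclidean ball, and $\log^+=\max(\log,0)$. Entropy and mutual information are denoted by $H$ and $I$. For $J\subset[n]$, $\hat{\mathcal R}_J$ is the average loss over $J$. The spread of the training losses is
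$$\Delta(w)=\max_i\ell(w,z_i)-\min_i\ell(w,z_i).$$
All functions and sets are assumed measurable.

## 2 Background on Dimension and Contraction

**Dimension of a measure.** The upper Hausdorff dimension of a probability measure $\mu$ is $D=\inf\{\dim_{\mathrm H}A:\mu(A)=1\}$. By [15, Proposition 10.3],
$$\liminf_{r\to0}\frac{\log\mu(B(w,r))}{\log r}\le D\quad\text{for }\mu\text{-a.e. }w.\tag{3}$$

**Strongest rate of contraction.** Let $\mu$ be invariant for a finite IFS of continuous maps $h_u$, and let $X=\operatorname{supp}\mu$. Each $h_u$ sends $X$ into $X$. Call the IFS *non-collapsing* if, for some $c>0$,
$$\|h_u(v)-h_u(w)\|\ge c\|v-w\|\qquad\text{for all }u\text{ and all }v,w\in X.$$
In that case put
$$\alpha_u(w)=\limsup_{X\ni v\to w}\log^+\frac{\|v-w\|}{\|h_u(v)-h_u(w)\|},\qquad \chi=\mathbb E\,\alpha_U(W).$$
Here $W\sim\mu$ is independent of $U$, and $\alpha_u=0$ at isolated points. The value of $c$ never enters our bounds. For $C^1$ diffeomorphisms, $\chi\le\mathbb E\log^+\|J_{h_U}(W)^{-1}\|$, where $J_h$ is the Jacobian. If the IFS is not non-collapsing, we read $\chi D$ as $+\infty$.

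**Contraction on average.** If the maps are Lipschitz and $\mathbb E\log\operatorname{Lip}(h_U)<0$, there is a unique invariant measure. It is the law of $\lim_t h_{U_1}\circ\cdots\circ h_{U_t}(w_0)$ [17].

## 3 Finite-Sample Generalization Bounds for IFSs

The batches in (1) are i.i.d., and each consists of $b$ uniform indices drawn with or without replacement. The seeds are i.i.d. with finite range. Batches, seeds and data are independent, and $h$ is continuous in $w$. A fixed partition into batches is covered by treating each batch as one data point.

We let $\mu_S$ be any invariant measure. The quantities $D$ and $\chi$ are those of the observed sample. Proofs are in the appendix.

The assumption on the loss is that of [1], in the normalization used in its proof.

**H1.** *The loss is $L$-Lipschitz in $w$. For all $w$ and $|\theta|<1/\kappa$, we have $\log\mathbb E_z e^{\theta(\ell(w,z)-\mathcal R(w))}\le\nu^2\theta^2/2$.*

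Write $\psi(x)=\max\{\nu\sqrt{2x},\,2\kappa x\}$.

The Hausdorff dimension is defined by a limit of vanishing scales, which is why (2) is asymptotic. For an invariant measure, however, it also controls a finite-time quantity, with no error term.

**Proposition 1.** *Fix $S$ and start (1) from $W_0\sim\mu_S$. For every $t\ge1$,*
$$I(W_t;U_1,\dots,U_t)\le t\chi D.$$

For uniformly contracting $C^1$ systems, this follows from Feng and Hu [9, Theorem 2.6], whose proof builds on ideas of Ledrappier and Young. We give a short proof that needs neither contraction nor smoothness.

Proposition 1 concerns the sampling of batches from one fixed dataset. To turn it into a statement about unseen data, we need the algorithm to forget.

**Definition (memory).** Fix $w_0\in\mathbb R^d$, $\varepsilon>0$, $\zeta\in(0,1)$, and positive integers $m$ and $\tau\le n/(2b)$. Put $T=m\tau$.

A *schedule* is a random sequence of $T$ batches whose $m$ consecutive blocks each have the law of $(\Omega_1,\dots,\Omega_\tau)$. Different blocks may be dependent. Let $\Phi$ be the composition of the corresponding $T$ updates, with i.i.d. seeds.

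We say that the algorithm *has memory $T$ on $S$*, and write $S\in\mathcal M$, if for every schedule
$$\mathbb P\big(\|\Phi(W_0)-\Phi(w_0)\|>\varepsilon\big)\le\zeta.$$
Here $W_0\sim\mu_S$, the schedule and the seeds are independent.

For $m=1$, this says only that two runs fed the same batches and seeds come close. For any $m$, it follows from a quantitative form of the contraction on average assumed in [1].

**Proposition 2.** *Fix $S$, and suppose $\mu_S(B(w_0,\rho))\ge1-\zeta/2$. Suppose $\log\operatorname{Lip}(h_u)\le Y(u)$, where $Y$ takes values in an interval of length $\Gamma$ and $\mathbb EY(U)=-\gamma<0$. Then $S\in\mathcal M$ whenever*
$$T\ge\frac2\gamma\log\frac\rho\varepsilon\qquad\text{and}\qquad\tau\ge\frac{2\Gamma^2}{\gamma^2}\log\frac2\zeta.$$

Below, an inequality *holds on $\mathcal M$ with confidence $1-\delta$* if the probability that $S\in\mathcal M$ and the inequality fails is at most $\delta$. The probability is over $S\sim\pi^n$ and $W\sim\mu_S$.

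**Theorem 1.** *Assume H1, and put $K=T\chi D$.*

*(i) If $m=1$, then on $\mathcal M$, with confidence $1-4\zeta$,*
$$\mathcal G(W)\le\psi\Big(\frac{\log(2/\zeta)}{n-bT}\Big)+\frac{2bT}{n}\,\Delta(W)\min\Bigg\{1,\sqrt{\frac{K/\zeta+\log(2e/\zeta)}{2bT}}\Bigg\}+2L\varepsilon.$$

*(ii) For any $m$, put*
$$n_{\rm eff}=\frac{n}{4\max\{1,\,mK/\zeta\}},\qquad \Lambda=\log\frac{\log_2n}{\zeta^2}.$$
*Then on $\mathcal M$, with confidence $1-13\zeta$, either $n_{\rm eff}<1$ or*
$$\mathcal G(W)\le\psi\Big(\frac{\Lambda}{n_{\rm eff}}\Big)+\frac{\Delta(W)}{\sqrt{n_{\rm eff}}}+2L\varepsilon.$$

The spread $\Delta(W)$ is observable. For bounded losses, the two parts combine into one formula.

**Corollary 1.** *Let $\ell\in[0,B]$ be $L$-Lipschitz. Suppose $m=1$ or $\tau=\lfloor n/(2b)\rfloor$. Then on $\mathcal M$, with confidence $1-13\zeta$,*
$$\mathcal G(W)\le5B\sqrt\Lambda\left(\frac1{\sqrt n}+\frac Tn\sqrt{\frac{b\chi D}{\zeta}}\right)+2L\varepsilon.\tag{4}$$

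To compare (4) with (2), write
$$\frac Tn\sqrt{b\chi D}=\sqrt{\frac Dn}\cdot\sqrt{T\chi}\cdot\sqrt{\frac{bT}n}.$$
For a contracting system, $T\chi$ is $\log(\rho/\varepsilon)$ times a condition number, namely the ratio of the fastest to the slowest rate of contraction. The ratio $bT/n$ is the memory measured in epochs. These two explicit factors take the place of $M$.

Under Proposition 2, the bound also applies to each iterate $w_k$ with $k\ge T$, at the price of an extra $2L\varepsilon$ in the bound and $\zeta$ in the confidence. A bound for finitely many iterations was left open in [1].

The proof uses the training points that the last $T$ steps did not read as a validation set. This idea goes back to out-of-bag estimation [11], and related devices appear in [8, 12]. Proposition 1 and a change of measure in the spirit of [13] show that $W$ can hardly distinguish these points from the rest of $S$. When the memory spans many epochs, no point is left unread. We then construct a schedule that avoids a random subset of $S$ and almost preserves $\mu_S$.

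**Corollary 2.** *Assume H1, and let $h$ and $b$ not depend on $n$, with batches drawn without replacement. Suppose that $\operatorname{Lip}(h_U)\le1$ almost surely, $\mathbb E\operatorname{Lip}(h_U)<1$, and $\mathbb E\log^+\|h_U(w_0)-w_0\|<\infty$, where the data are also random. Then for every $\zeta\in(0,1)$ and all large $n$, with probability at least $1-2\zeta$,*
$$\mathcal G(W)\le\nu\sqrt{2\log(7/\zeta)/n}.$$

For a fixed rule without seeds, the contraction hypothesis of [1], taken at $n=b$, already forces $\operatorname{Lip}(h_U)<1$ almost surely. For such rules, Corollary 2 implies (2) under one additional logarithmic moment.

## 4 Analytical Estimates and Lower Bounds

**Regularized problems.** Consider SGD with step-size $\eta$ on a $C^2$ objective $f$, which may differ from $\ell$. Suppose
$$\lambda I\preceq\nabla^2f(w,z)\preceq\beta I,\qquad \|\nabla f(w_0,z)\|\le G,$$
with $\lambda>0$. With bounded labels and features of norm at most $R$, this covers ridge regression ($\beta=\lambda+R^2$) and regularized logistic regression ($\beta=\lambda+R^2/4$).

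**Proposition 3.** *Let $\eta\le1/(2\beta)$ and $b\le n/2$, and let $\ell\in[0,B]$ be $L$-Lipschitz. There is a universal constant $C$ such that, with probability at least $1-13\zeta$,*
$$\mathcal G(W)\le CB\sqrt\Lambda\left(\frac1{\sqrt n}+\frac{\log\big(e+nLG/(\lambda B)\big)}{\lambda n}\sqrt{\frac{\beta bD}{\eta\zeta}}\right).$$

Thus the trade-off between dimension and batch-size raised in [1] is governed here by $bD/\eta$. Stability bounds for these problems [20] do not involve $D$. They grow linearly in $LG$, whereas Proposition 3 grows logarithmically.

**Sharpness.** We now show that the new factors in (4) are needed.

**Theorem 2.** *Fix $\zeta$ and let $n$ be large. Each system below is contractive on average. It has a loss in $[0,1]$, and it has the stated memory on every sample, with $L\varepsilon\le4/n$ and $(m,\tau)$ as in Corollary 1. In (a) and (b), $k$, $b$ and $1/\eta\ge2$ are any positive integers with $k\le b/\eta\le n$, and*
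$$g=\frac{c\sqrt{bk/\eta}}{n\log n}-\frac1{\sqrt n}$$
*for a universal $c>0$.*

*(a) There is an instance of SGD on a quadratic objective with $D\le k$, $\chi\le2\eta$ and $T=O(\eta^{-1}\log n)$, such that $\mathbb P(\mathcal G(W)\ge g)\ge1/10$.*

*(b) For every $q\in[1/k,1]$ and $D_0>0$, there is a system with $D\le D_0$, $\chi D=O(\eta qk\log n)$ and $T=O(\eta^{-1}\log(e/\zeta))$, such that $\mathbb P(\mathcal G(W)\ge g)\ge q/70$.*

*(c) For every integer $1\le k\le n/\log n$, there is a system with $b=1$, $T=\Theta(n^2\log n/k)$ and $T\chi=O(\log n)$, such that with probability $1-O(n^{-2})$,*
$$D=O(k)\qquad\text{and}\qquad\mathcal G(W)\ge1/2.$$
*In (c), the constants may depend on $\zeta$.*

Part (a) matches the dimension term of (4) up to logarithms, whenever that term dominates.

Part (b), with $q=1000\zeta$, shows that the factor $\zeta^{-1/2}$ is needed. Letting $D_0\to0$ shows that $\chi$ cannot be dropped.

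In part (c), $T\sqrt{\chi D}/n=O(\log n)$. So for memories from polylogarithmically many epochs up to about $n$ epochs, (4) stops being informative, up to logarithms, where memorization becomes possible. The case $k=1$ also shows that the exponent $1/2$ on the number of epochs cannot be lowered.

## 5 Conclusion

The Hausdorff dimension of the invariant measure controls generalization at finite sample size. The unknown dependence constant of [1] can be replaced by two properties of the dynamics on the observed sample: its memory and its strongest rate of contraction.

The analysis has limits. It uses uniform sampling and the fact that an update reads only its own batch. It benefits from a small $D$ only for non-collapsing maps. Beyond one epoch, we have shown sharpness only at constant error, and with systems that are not gradient methods. Whether the factor $\sqrt{bT/n}$ can be reduced there for uniformly contracting SGD remains open.

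# Appendix

Appendix A collects known tools. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Known Results

**F1** [18, Proposition 2.9]. Under H1, if $V$ is independent of $j$ i.i.d. points $z_J$, then
$$\mathbb P\big(|\hat{\mathcal R}_J(V)-\mathcal R(V)|>\psi(x/j)\big)\le2e^{-x}.$$

**F2** [19]. Fix $S$ and $w$, and let $J$ be a uniform $j$-subset of $[n]$. Then $\operatorname{Var}\hat{\mathcal R}_J(w)\le\Delta(w)^2/(4j)$, and
$$\mathbb P\Big(|\hat{\mathcal R}_J(w)-\hat{\mathcal R}(w)|>\Delta(w)\sqrt{x/(2j)}\Big)\le2e^{-x}.$$

**F3** [16, Theorems 2.12 and 2.19]. Let $\mu'\ll\mu$ be probability measures on $\mathbb R^d$. Then $\mu'(B(w,t))/\mu(B(w,t))\to(d\mu'/d\mu)(w)$ as $t\to0$, for $\mu$-a.e. $w$. Moreover,
$$\mu'\Big\{w:\sup_{t>0}\frac{\mu(B(w,t))}{\mu'(B(w,t))}>x\Big\}\le\frac{C_d}x.$$

**F4.** The Hellinger distance $\mathrm{Hel}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ is a metric, and Markov kernels do not increase it. It satisfies $\mathrm{Hel}^2\le\mathrm{KL}$ and $|\sqrt{P(F)}-\sqrt{Q(F)}|\le\mathrm{Hel}(P,Q)$.

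The next lemma is a case of the entropy contraction in [10, Lemma 11]. We include a proof.

**Lemma 1.** *Let $C$ be a uniform $N$-subset of $[n]$, jointly distributed with a variable $Y$. Given $(C,Y)$, let $J$ be a uniform $j$-subset of $C$. Then $I(Y;J)\le(j/N)\,I(Y;C)$.*

*Proof.* List $C$ in a uniformly random order $i_1,\dots,i_N$, and put $d_k=I(Y;i_k\mid i_{<k})$. Then $I(Y;J)=\sum_{k\le j}d_k$ and $I(Y;C)=\sum_{k\le N}d_k$. It suffices to show that $d_{k+1}\ge d_k$.

Given $(Y,i_{<k})$, the pair $(i_k,i_{k+1})$ consists of distinct elements of a set of size $n'=n-k+1$. Both entries have the same marginal $q$. Gibbs' inequality, applied against the law proportional to $q_iq_{i'}\mathbf 1\{i\ne i'\}$, bounds the entropy of the pair by
$$2H(q)+\log\Big(1-\sum_iq_i^2\Big)\le2H(q)+\log(1-1/n').$$
Subtract this from $\log(n'(n'-1))$ and average. We get $d_k+d_{k+1}\ge2(\log n'-\mathbb EH(q))=2d_k$. ∎

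## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

The $t$-fold compositions form a non-collapsing IFS with the same invariant measure $\mu$. Its rate is at most $t\chi$, by stationarity and the subadditivity of $\log^+$ over products. So we may take $t=1$.

Invariance gives $h_u\mu\le\mu/\mathbb P(U=u)$. With $f_u=d(h_u\mu)/d\mu$, we have $I(W_1;U_1)=\mathbb E\log f_{U_1}(W_1)$.

Fix $r>0$. For $w\in X$, with the convention $\sup\emptyset=0$, define
$$A(u,w)=\sup_{v\in X,\ 0<\|v-w\|\le r/c}\log^+\frac{\|v-w\|}{\|h_u(v)-h_u(w)\|},$$
$$G(u,w)=\inf_{0<s\le r}\log\frac{(h_u\mu)(B(h_u(w),s))}{\mu(B(h_u(w),s))}.$$
The function $A$ is bounded and decreases to $\alpha_u(w)$ as $r\downarrow0$. The function $G$ is bounded above and has an exponential lower tail by F3, so it is integrable. Also by F3, it increases to $\log f_u(h_u(w))$ almost everywhere.

Let $s\le r$. If $v\in X$ and $\|h_u(v)-h_u(w)\|\le s$, then $\|v-w\|\le r/c$, and hence $\|v-w\|\le se^{A(u,w)}$. Therefore
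$$\mu\big(B(h_u(w),s)\big)\le e^{-G(u,w)}\mu\big(B(w,se^{A(u,w)})\big).\tag{5}$$

Extend the stationary chain to negative times. Put $A_k=A(U_{-k},W_{-k-1})$ and $G_k=G(U_{-k},W_{-k-1})$. For $\delta>0$, set
$$s_N=r\exp\Big(-\sum_{k=0}^{N-1}(A_k+\delta)\Big).$$
Starting from radius $s_N$, we can apply (5) $N$ times, since every radius met is at most $r$. This gives
$$\mu(B(W_0,s_N))\le\exp\Big(-\sum_{k=0}^{N-1}G_k\Big).$$

Let $\bar A$ and $\bar G$ be the Birkhoff limits of the averages of $A_k$ and $G_k$. Any small radius lies between some $s_{N+1}$ and $s_N$. Hence the lower local dimension at $W_0$ is at least $\bar G/(\bar A+\delta)$. By (3), $\bar G\le D(\bar A+\delta)$ almost surely.

Taking expectations gives $\mathbb EG_0\le D(\mathbb EA_0+\delta)$. Let $\delta\downarrow0$ and $r\downarrow0$, and use monotone convergence. ∎

### B.2 Proof of Theorem 1

Given $\tau$ i.i.d. batches, enlarge their union by uniformly chosen indices to a set $A$ of size $a=b\tau\le n/2$. By symmetry, $A$ is a uniform $a$-subset of $[n]$. For fixed $S$, Proposition 1 and data processing give
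$$I(W_\tau;A)\le\tau\chi D=K/m.\tag{6}$$

**Part (i).** Here $\tau=T$. Realize $W$ as $\Phi(W_0)$, and put $V=\Phi(w_0)$. Since $n\hat{\mathcal R}=a\hat{\mathcal R}_A+(n-a)\hat{\mathcal R}_{A^c}$,
$$\mathcal G(W)\le|\hat{\mathcal R}_{A^c}(V)-\mathcal R(V)|+2L\|W-V\|+\frac a{n-a}\,|\hat{\mathcal R}_A(W)-\hat{\mathcal R}(W)|.\tag{7}$$

Given $A$, the batches and the seeds, $V$ depends only on $z_A$. By F1, the first term exceeds $\psi(\log(2/\zeta)/(n-a))$ with probability at most $\zeta$. The probability that $S\in\mathcal M$ and the second term exceeds $2L\varepsilon$ is at most $\zeta$.

The third term is always at most $(2a/n)\Delta(W)$. To improve on this, fix $S$ with $K<\infty$. Let $P$ be the law of $(W,A)$, let $Q$ be the product of its marginals, and let $f=dP/dQ$. Since $f\log f-f+1\ge0$, inequality (6) gives, for $x>0$,
$$K\ge\mathbb E_Q[f\log f-f+1]\ge x\,P(\log f>1+x).$$
Thus $P(F)\le\zeta+e^{1+K/\zeta}Q(F)$ for every event $F$. This also holds when $K=0$, because then $P=Q$.

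Apply this with $y=K/\zeta+\log(2e/\zeta)$ and
$$F=\Big\{|\hat{\mathcal R}_A(W)-\hat{\mathcal R}(W)|>\Delta(W)\sqrt{y/(2a)}\Big\}.$$
By F2, $Q(F)\le2e^{-y}$, so $P(F)\le2\zeta$. Substituting into (7) proves (i).

**Part (ii).** Fix an integer $1\le j\le n/2$, and write $\mu=\mu_S$.

*Step 1: one block.* Let $J$ be a uniform $j$-subset of $A^c$. Its marginal law is uniform among the $j$-subsets of $[n]$. Let $Q_J$ be the Markov kernel that performs $\tau$ updates, with fresh seeds and with batches drawn from their conditional law given $J$.

For fixed $S$, the measure $\mu Q_J$ is the law of $W_\tau$ given $J$. Lemma 1 and (6) yield
$$\mathbb E_J\,\mathrm{KL}(\mu Q_J\|\mu)=I(W_\tau;J)\le\frac{2jK}{mn}.$$

*Step 2: a schedule that avoids $J$.* Draw $J$ uniformly. Then draw $m$ blocks independently from the conditional law given $J$. Each block has the correct marginal law, so this is a schedule. It is independent of $S$ and reads no index of $J$. Let $\Phi$ be its composition, and put $V=\Phi(w_0)$. By F1,
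$$\mathbb P\big(|\hat{\mathcal R}_J(V)-\mathcal R(V)|>\psi(\Lambda/j)\big)\le2e^{-\Lambda}.\tag{8}$$

For fixed $S$, let $P_1$ be the law of $(J,\Phi(W_0))$, and let $P_0=\operatorname{law}(J)\otimes\mu$. By F4, $\mathrm{Hel}(\mu Q_J^m,\mu)\le m\,\mathrm{Hel}(\mu Q_J,\mu)$. Hence
$$\mathrm{Hel}^2(P_0,P_1)=\mathbb E_J\,\mathrm{Hel}^2(\mu Q_J^m,\mu)\le\frac{2jmK}n.\tag{9}$$

*Step 3: bad samples are rare.* Put $t_j=\psi(\Lambda/j)+2L\varepsilon$, and define
$$E_j=\{w:\mathcal G(w)>t_j+\Delta(w)/\sqrt j\},\qquad F=\{(J,w):|\hat{\mathcal R}_J(w)-\mathcal R(w)|>t_j\}.$$
Call $S$ *$j$-bad* if $S\in\mathcal M$, $2jmK\le\zeta n$ and $\mu(E_j)\ge12\zeta$.

Let $S$ be $j$-bad. By F2 and Chebyshev's inequality, each $w\in E_j$ satisfies $(J,w)\in F$ with probability at least $3/4$. So $P_0(F)\ge9\zeta$. By (9) and F4,
$$P_1(F)\ge(3\sqrt\zeta-\sqrt\zeta)^2=4\zeta.$$
Since $S\in\mathcal M$, the event in (8) then has conditional probability at least $3\zeta$. It follows that
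$$\mathbb P(S\text{ is }j\text{-bad})\le\frac{2e^{-\Lambda}}{3\zeta}\le\frac\zeta{\log_2n}.$$

*Step 4: choice of $j$.* There are at most $\log_2n$ powers of two in $[1,n/2]$. With probability at least $1-\zeta$, the sample is $j$-bad for none of them.

Take such a sample, with $S\in\mathcal M$ and $n_{\rm eff}\ge1$. Choose a power of two $j\in[n_{\rm eff},2n_{\rm eff}]$. Then $j\le n/2$ and $2jmK\le\zeta n$, so $\mu(E_j)<12\zeta$. Outside $E_j$, the claimed inequality holds because $j\ge n_{\rm eff}$. ∎

### B.3 Proof of Corollary 1

We may assume $\zeta<1/13$, so that $\Lambda\ge\max\{5,\log(2e/\zeta)\}$. H1 holds with $\nu=B/2$ and $\kappa=0$. Put $x=(T/n)\sqrt{b\chi D/\zeta}$.

If $m=1$, part (i) and $2bT\le n$ give the bound $2B\sqrt{\Lambda/n}+\sqrt2Bx+2L\varepsilon$.

Otherwise $\tau\ge n/(4b)$, so $m\le4bT/n$ and $n_{\rm eff}^{-1/2}\le2n^{-1/2}+4x$. If $n_{\rm eff}<1$, the right side of (4) exceeds $B$. If $n_{\rm eff}\ge1$, part (ii) gives the bound $B(\sqrt{\Lambda/2}+1)n_{\rm eff}^{-1/2}+2L\varepsilon$. We conclude using $4(\sqrt{\Lambda/2}+1)\le5\sqrt\Lambda$. ∎

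### B.4 Proof of Proposition 2

Let $Z_i$ be the sum of $Y(U_t)+\gamma$ over block $i$. By convexity and Hoeffding's lemma, whatever the dependence between blocks,
$$\mathbb E\exp\Big(\frac\theta m\sum_iZ_i\Big)\le\frac1m\sum_i\mathbb Ee^{\theta Z_i}\le e^{\theta^2\tau\Gamma^2/8}.$$
Hence
$$\mathbb P\Big(\sum_{t\le T}Y(U_t)>-\gamma T/2\Big)\le e^{-\tau\gamma^2/(2\Gamma^2)}\le\zeta/2.$$
Off this event, $\operatorname{Lip}(\Phi)\le\varepsilon/\rho$. Also, $\|W_0-w_0\|\le\rho$ with probability at least $1-\zeta/2$. This proves the proposition.

The same computation applies to one i.i.d. block of any length $k\ge T$. It couples $w_k$ to a stationary iterate within distance $\varepsilon$, with probability at least $1-\zeta$. This gives the statement on finite iterates in Section 3. ∎

### B.5 Proof of Corollary 2

Two independent batches intersect with probability at most $b^2/n$, so $\mathbb E[\operatorname{Lip}(h_U)\mid S]$ has variance at most $b^2/n$. Therefore, for some $\theta\in(0,1)$, the event $\mathbb E[\operatorname{Lip}(h_U)\mid S]\le\theta$ has probability tending to one.

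On this event, represent $W$ by the backward iteration of Section 2. With $L_t=\operatorname{Lip}(h_{U_t})$ and $d_t=\|h_{U_t}(w_0)-w_0\|$,
$$\|W-w_0\|\le\sum_{t\ge0}L_1\cdots L_t\,d_{t+1}.$$
Markov's inequality gives
$$\mathbb P(\exists t:L_1\cdots L_t>x\theta^{t/2}\mid S)\le x^{-1}\sum_t\theta^{t/2}.$$
The logarithmic moment gives $\sum_t\mathbb P(d_{t+1}>x\theta^{-t/4})\to0$ as $x\to\infty$, uniformly in $n$. So $\|W-w_0\|=O_{\mathbb P}(1)$.

Take $m=1$, $\varepsilon=1/n$ and $T=\lceil3\log n/\log(1/\theta)\rceil$. On the same event, $\operatorname{Lip}(\Phi)\le n^{-2}$ with conditional probability at least $1-1/n$. Hence $\mathbb P(\mathcal M)\to1$. By H1,
$$\Delta(W)\le\Delta(w_0)+2L\|W-w_0\|=O_{\mathbb P}(\log n).$$
Apply Theorem 1(i) at level $\zeta/3$, bounding the minimum by $1$. With probability at least $1-4\zeta/3-o(1)$, we get $\mathcal G(W)\le\nu\sqrt{2\log(6/\zeta)/n}+o(n^{-1/2})$. ∎

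### B.6 Proof of Proposition 3

Each update multiplies distances by a factor in $[1-\eta\beta,1-\eta\lambda]$. Hence $\chi\le-\log(1-\eta\beta)\le2\eta\beta$. Each update also preserves $B(w_0,G/\lambda)$, so this ball carries $\mu_S$.

Take $\varepsilon=B/(Ln)$. Every sample has memory $T$ as soon as
$$T\ge T_0:=\big\lceil(\eta\lambda)^{-1}\log\big(e+nLG/(\lambda B)\big)\big\rceil.$$
If $T_0>n/(2b)$, round it up to a multiple of $\lfloor n/(2b)\rfloor$, which at most doubles it. Now apply Corollary 1. ∎

## C Proof of Theorem 2

Batches are drawn without replacement, and memories are rounded as in B.6. We first prove two lemmas.

### C.1 Fitting random labels

Let $z=(c,s)$ be uniform on $[k]\times\{\pm1\}$. Put $N=1/\eta$ and $a=bN$, so that $k\le a\le n$. Let $\varphi(x)$ be $10x$ clipped to $[-1,1]$.

**Lemma 2.** *Let $(\theta_t)_{t\ge0}$ be numbers in $[0,1]$ with $\theta_t\ge1/e$ for $t<N$ and $\sum_t\theta_t\le2N$. For i.i.d. batches $\Omega_t$, put*
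$$\omega_i=\sum_t\theta_t\mathbf 1\{i\in\Omega_t\},\qquad X_l=\sum_{i:c_i=l}\omega_is_i,\qquad \Xi=\frac1{2n}\sum_is_i\varphi(X_{c_i}).$$
*Then $\mathbb P(\Xi\ge g)\ge1/10$ for large $n$.*

*Proof.* Let $N_l$ count the distinct indices with $c_i=l$ in the first $N$ batches. Their total $N'$ satisfies $N'\le a$ and $\mathbb EN'\ge n(1-e^{-a/n})\ge a/2$.

Given the batches, $N_l$ is binomial with mean $N'/k$. Hölder's inequality gives
$$\mathbb E[\sqrt{N_l}\mid N']\ge\frac{N'/k}{\sqrt{1+N'/k}}\ge\frac{N'}{\sqrt{2ak}}.$$
So $\sum_l\sqrt{N_l}$ has mean at least $\sqrt{ka}/3$. It never exceeds $\sqrt{ka}$, so it is at least $\sqrt{ka}/6$ with probability at least $1/5$. Moreover, $\mathbb Ee^{\omega_i}\le e^{2(e-1)}$, so $\max_i\omega_i\le2\log n$ with probability $1-O(1/n)$.

Condition on batches and categories for which both events hold. Since $\varphi$ is nondecreasing, $\mathbb E[s_i\varphi(X_{c_i})]\ge0$ for each $i$. Khintchine's inequality and $x\varphi(x)\ge(|x|-\frac1{10})_+$ give
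$$\mathbb E[X_l\varphi(X_l)]\ge\Big(\frac{\sqrt{N_l}}{e\sqrt3}-\frac1{10}\Big)_+\ge\frac{\sqrt{N_l}}{10}.$$
Therefore
$$\mathbb E\,\Xi\ge\frac{\sum_l\mathbb E[X_l\varphi(X_l)]}{2n\max_i\omega_i}\ge\frac{\sqrt{ka}}{240\,n\log n}.$$

Different categories contribute independently, so $\operatorname{Var}\Xi\le1/(4n)$. By Chebyshev's inequality, $\Xi\ge\mathbb E\,\Xi-n^{-1/2}$ with conditional probability at least $3/4$. ∎

### C.2 Realizing an automaton as an IFS

Consider an automaton with a finite state set $Q$. At each step, the seed selects one of two moves.

- With probability $1-p$ it *runs*: the state is moved by a permutation $\Pi$ of $Q$ determined by the batch data.
- With probability $p$ it *restarts*: the state is moved by a map $F:Q\to Q$ determined by the seed alone.

Suppose that, given a restart, $F$ is a constant map with probability at least $\gamma>0$. Then the automaton has a unique stationary law for each $S$. Let $\sigma_0$ have this law.

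**Lemma 3.** *Let $0<r\le\min\{1/8,\sqrt\gamma\}$. There is a system (1), contractive on average, whose iterates encode the automaton and for which*
$$\chi\le p\log(1/r),\qquad D\le\frac{H(\sigma_0)}{\log(1/r)}.$$
*Two iterates that encode the same state are within distance $4r$. Every loss $Q\times\mathcal Z\to[0,1]$ extends to a $1$-Lipschitz loss with values in $[0,1]$.*

*Proof.* Let $X_0=\{e_\sigma:\sigma\in Q\}\times B(0,2r)\subset\mathbb R^Q\times\mathbb R^Q$, and take $w_0\in X_0$. Define
$$\text{run: }(e_\sigma,y)\mapsto(e_{\Pi\sigma},y),\qquad\text{restart: }(e_\sigma,y)\mapsto\big(e_{F\sigma},\,r(e_\sigma+y)\big).$$
Both moves preserve $X_0$. Runs extend to linear isometries.

A restart scales distances by exactly $r$ when the two states agree. When they differ, the original distance lies in $[\sqrt2,3/2]$, and the new second components are at distance between $r(\sqrt2-\frac12)$ and $2r$. So a restart shrinks no distance by a factor below $r/2$. Its Lipschitz constant is at most $\sqrt{1+2r^2}\le e^{r^2}$, and at most $2r\le1/4$ if $F$ is constant.

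Extend the restarts to the whole space by Kirszbraun's theorem. Then $\mathbb E\log\operatorname{Lip}\le p(r^2-\gamma\log4)<0$. The invariant measure is carried by $X_0$, the system is non-collapsing, and $\chi\le p\log(1/r)$.

In stationarity, let $\sigma_j$, for $j\ge1$, be the state just before the $j$-th most recent restart. Then
$$W=\Big(e_{\sigma_0},\ \sum_{j\ge1}r^je_{\sigma_j}\Big).$$
The past splits into i.i.d. segments, each consisting of a restart and a geometric number of runs. Constant restarts occur infinitely often, so $(\sigma_j)_{j\ge0}$ is a factor of this i.i.d. sequence. It is therefore stationary and ergodic, with entropy rate at most $H(\sigma_0)$.

Two points that share $\sigma_0,\dots,\sigma_j$ are within distance $r^j$. By the Shannon–McMillan–Breiman theorem, the lower local dimension is almost surely at most $H(\sigma_0)/\log(1/r)$. By [15, Proposition 10.3], $D$ is the essential supremum of the lower local dimension, which gives the bound on $D$.

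Finally, points encoding distinct states are at least $\sqrt2$ apart, so the loss is $1$-Lipschitz on $X_0$. Extend it by McShane's theorem and clip it to $[0,1]$. ∎

### C.3 Proof of part (a)

Use the data of C.1, and run SGD on $\frac12\|w-se_c\|^2$ in $\mathbb R^k$ from $w_0=0$. Evaluate it with the ramp loss $\ell(w,z)=\frac12(1-s\varphi(aw_c))$. This loss has $L=5a$ and $\mathcal R\equiv1/2$.

Each update is a similarity of ratio $1-\eta$ that preserves the unit ball. So $D\le k$ and $\chi\le2\eta$. The choice $T=\lceil N\log(5n^2)\rceil$ gives $L\varepsilon\le1/n$.

In stationarity, $aW$ is the vector $X$ of Lemma 2 with $\theta_t=(1-\eta)^t$. Since $\mathcal R(W)-\hat{\mathcal R}(W)=\Xi$, the lemma gives the claim. ∎

### C.4 Proof of part (b)

Use the same data, and let $Q=\{\mathrm{off}\}\cup\mathbb Z_{4n+1}^k$, with residues read in $[-2n,2n]$. A run fixes $\mathrm{off}$ and adds $\sum_{i\in\Omega}s_ie_{c_i}$ to any other state. A restart has probability $p=\eta$. It sends all states to $0$ with probability $q$, and to $\mathrm{off}$ otherwise. The loss is $\frac12(1-s\varphi(\sigma_c))$, or $1/2$ at $\mathrm{off}$.

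We have $H(\sigma_0)\le\log2+qk\log(4n+1)$. Apply Lemma 3 with $r\le1/n$ small enough. This gives $D\le D_0$ and $\chi D=O(\eta qk\log n)$. One restart merges all states, so $T=\lceil N\log(1/\zeta)\rceil$ is a memory at accuracy $\varepsilon=4r$.

With probability at least $q/7$, the last restart went to $0$ and was followed by $t'\in[N,2N)$ runs. No counter has then wrapped around. Conditionally on this event and on $t'$, apply Lemma 2 with $\theta_t=\mathbf 1\{t<t'\}$. ∎

### C.5 Proof of part (c)

The automaton stores a guess for the whole dataset and tests it with the sketch of [14]. A correct guess is deterministic given $S$, so it contributes nothing to the dimension.

**Construction.** Let $\pi$ be uniform on $[2n]$, and let $v_S\in\mathcal V=\{0,\dots,n\}^{2n}$ be the histogram of $S$. Split $[2n]$ into groups $G_1,\dots,G_k$ of size at most $3n/k$. By Chernoff's bound, with probability at least $1-n^{-2}$ each group contains at most $6n/k$ sample points. Call such a sample *balanced*.

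Let $\mathcal A$ be a four-wise independent family of maps $[2n]\to\{\pm1\}$ of size $O(n^4)$. For a large constant $C_0$, put
$$t_*=\lceil C_0n^2\log n/k\rceil,\qquad p=1/t_*,\qquad R=n^4.$$

A state has five parts:

- a guess $v\in\mathcal V\cup\{\bot\}$;
- a sign function $a\in\mathcal A$;
- a clock $t\in\mathbb Z_R$, read in $[0,R)$;
- test counters $x\in\mathbb Z_R^k$;
- learning counters $y\in\mathbb Z_R^{2n}$.

Counters are read in $(-R/2,R/2]$.

A run on the datum $z\in G_i$ first updates the counters, provided $t<t_*$. It adds $a(z)$ to $x_i$ if $v\ne\bot$, and adds $1$ to $y_z$ if $v=\bot$. In all cases it then increments $t$. This is a permutation of the states.

A restart first updates the guess. With probability $n^{-3}$ it sets $v=\bot$. Otherwise it leaves $v$ unchanged, except in two cases, both of which require $t\ge t_*$:

- If $v\ne\bot$ and $\big|nx_i/t_*-\sum_{l\in G_i}a(l)v_l\big|>1/4$ for some $i$, the guess is *rejected* and becomes $\bot$.
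- If $v=\bot$ and a fair coin shows heads, the guess becomes the point of $\mathcal V$ nearest to $ny/t_*$, with ties broken in a fixed way.

The restart then sets $t$, $x$ and $y$ to zero and draws a fresh $a$. All these random choices belong to the seed.

Lemma 3 applies with $\gamma=n^{-3}$ and $r=n^{-2}$. The loss is $\mathbf 1\{v\ne\bot,\ v_z=0\}$.

**The test.** A *period* is the sequence of runs between two restarts. Call it *full* if its length lies in $[t_*,R)$. For a full period, let $\phi$ be $n/t_*$ times the histogram of its first $t_*$ data, and let $v^*$ be the point of $\mathcal V$ nearest to $\phi$.

If $v\in\mathcal V$ and $v\ne v^*$, then $|\phi_l-v_l|\ge1/2$ for some $l$. Let $G_i$ be the group of $l$, and put $Z=\sum_{l'\in G_i}a(l')(\phi_{l'}-v_{l'})$. Over the choice of $a$, we have $\mathbb EZ^2\ge1/4$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $v$ is rejected with probability at least $3/16$.

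**Memory.** Fix any sequence of batches, and condition on the restart times. Run two copies with the same seeds. After a restart, they can differ only in their guesses. Consider a full period.

- Suppose the guesses are distinct points of $\mathcal V$. One of them differs from $v^*$, so it becomes $\bot$ with probability at least $3/16$.
- Suppose the guesses are $\bot$ and some $v\in\mathcal V$ with $v\ne v^*$. They merge if $v$ is rejected and the coin shows tails. This has probability at least $3/32$.
- Suppose the guesses are $\bot$ and $v^*$. Whatever the result of the test, one outcome of the coin merges them.

Shorter periods either preserve both guesses or merge them. So any two successive full periods merge the copies with probability at least $9/512$.

A period has mean length at most $t_*$, and its length is at least $t_*$ with probability at least $1/4$. Hence the copies merge within $T=C_\zeta t_*<R$ steps with probability at least $1-\zeta$. This holds for every sequence of batches, and so for every schedule. The accuracy is $\varepsilon=4r$, and $T\chi=O(\log n)$ by Lemma 3.

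**Dimension and error.** Let $S$ be balanced, and let the batches be i.i.d. Each increment of a counter is bounded by $1$ and has variance at most $6/k$. For $C_0$ large and any $a$, Bernstein's inequality shows that a full period satisfies
$$\max_l|\phi_l-(v_S)_l|\le\frac14\qquad\text{and}\qquad\max_i\Big|\sum_{l\in G_i}a(l)\big(\phi_l-(v_S)_l\big)\Big|\le\frac14$$
with probability at least $1-n^{-3}$. On this event, $v^*=v_S$ and the guess $v_S$ passes the test. A period has length at least $R$ with probability at most $n^{-3}$.

Consequently, the guess $v_S$ is lost with probability $O(n^{-3})$ per period. From any other guess, $v_S$ is held two periods later with probability bounded below by a constant: a wrong guess is rejected, and then $v_S$ is learned. In stationarity, therefore, $\mathbb P(v\ne v_S\mid S)=O(n^{-3})$.

When $v=v_S$, we have $y=0$, and the state is determined by $(a,t,x)$. Since $\log|Q|=O(n\log n)$,
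$$H(\sigma_0)\le\log2+\log\big(|\mathcal A|R^{k+1}\big)+O(n^{-3})\log|Q|=O(k\log n).$$
Lemma 3 now gives $D=O(k)$.

When $v=v_S$, the training loss is zero. At least half of $[2n]$ is absent from $S$, so the population risk is at least $1/2$. ∎
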